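\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal confidence sharing for interacting minds\\ of unknown competence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ independent, unbiased Gaussian observers who solve a two-choice task by sharing only their confidences ($z$-scores). The benchmark is an ideal group that knows the list of its members' sensitivities and the difficulty of the trial, but not which member has which sensitivity. For large groups we find its psychometric function, uniformly over all lists, up to a vanishing error and an arbitrarily small rescaling of the stimulus. We then find the exact price of not knowing the list and the difficulty. There is a constant $\lambda_*$, between $1.10$ and $1.12$, such that for each $\lambda>\lambda_*$ a group that adds up a fixed function of the confidences does as well at stimulus $\lambda c$ as the benchmark does at $c$. This holds for all sensitivities and stimuli at once, up to an additive error that vanishes as $n\to\infty$. For $\lambda<\lambda_*$ no rule has this property. The function $z(1+0.146\,e^{2z^2/9})$ achieves $\lambda=1.12$, whereas the plain sum of confidences achieves no finite factor. For a group of fixed size on sufficiently easy trials, the corresponding price is at most $\sqrt{3/2}$, and no smaller number works for all sizes.
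\end{abstract}

\section{Introduction}

A group of strangers has to choose between two answers. Each person says which answer they favor and how sure they are. A few may be experts and the rest may be guessing, but nobody knows whether this is so. How should one very confident voice be weighed against many hesitant ones?

For two people the matter is settled. \citet{Bahrami} found that pairs in a perceptual task behave as if they added their confidences. This Weighted Confidence Sharing (WCS) is the best that a pair can do without knowing who is more sensitive. It falls short of Direct Signal Sharing (DSS), in which the sensitivities are shared too \citep{Sorkin}. For a pair, WCS is the same as following the more confident member \citep{Koriat}.

In larger groups these two readings of the rule come apart. Adding confidences drowns a lone expert, and following the most confident person wastes a crowd of weak observers. \citet{Migdal}, who extended the models to $n$ members, point out that the sum is only an approximation. The Bayes rule depends on the distribution of the sensitivities, and they leave that rule and its performance undetermined. This raises two questions. How well can a group do with confidences alone? And how much of that performance requires knowing how competence is distributed?

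We answer both questions for large groups. The second answer is that the distribution hardly needs to be known. One fixed relabeling of the confidence scale comes within $12\%$, in units of the stimulus, of the best rule for every possible composition of the group. Some loss is unavoidable, and we characterize the smallest one exactly.

The closest earlier work concerns the combination of significance tests, where no method is best against all alternatives \citep{Birnbaum}. \citet{Ingster} found the boundary at which a few equally strong signals become detectable. Higher criticism reaches that boundary without knowing their number \citep{DonohoJin}. There are extensions to general sparse mixtures \citep{CaiWu} and to tests of symmetry \citep{AriasCastro}, and sums of heavy-tailed scores have been used for the same purpose \citep{Hu}. \citet{Kock} construct a test that is consistent whenever any $p$-norm test is. These adaptivity results concern alternatives that can be detected with probability tending to one. On the boundary itself, higher criticism has no asymptotic power \citep{Ditzhaus}. A psychometric function is about the intermediate accuracies, and we need to treat dense, sparse and mixed groups together. To our knowledge, the cost of adaptation in this sense has not been determined before.

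Several of our tools are borrowed. Choosing a score as the point of a convex set nearest to the origin is the method of maximin efficiency tests \citep{Gastwirth}. The truncation of the likelihood ratio follows Ingster. Negative association is used for second moments as in \citet{Addario}. A general comparison of randomly permuted and independent samples is given by \citet{Han}; we prove the simple case that we need.

Section~\ref{s:model} sets up the task and the benchmark. Section~\ref{s:models} states the results. Section~\ref{s:large} derives the two large-group theorems from three lemmas. Section~\ref{s:discussion} compares the models, and Section~\ref{s:conclusion} lists the limits of the analysis. The appendices contain the remaining proofs.

\section{Model of the joint decision}\label{s:model}

On a trial with stimulus $c$, member $i$ perceives $x_i\sim N(c,\sigma_i^2)$, independently of the others. The group has to find the sign of $c$. The slope of the member's psychometric function is $s_i=1/(\sqrt{2\pi}\,\sigma_i)$, and the reported confidence is $z_i=x_i/\sigma_i$. Thus
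\[
z_i=\pm a_i+\xi_i,\qquad a_i=\sqrt{2\pi}\,s_i|c|,
\]
where the sign is that of $c$ and the $\xi_i$ are independent standard normal variables. We call $a\in[0,\infty)^n$ the \emph{profile} of the trial. Members with $a_i=0$ are guessing. Multiplying the stimulus by $\lambda$ turns $a$ into $\lambda a$. We write $\Phi$ for the normal distribution function, $|a|$ for the Euclidean norm, and $P_a,E_a$ for probability and expectation when $z=a+\xi$.

A \emph{rule} is a measurable function $\delta:\mathbb R^n\to[-1,1]$. The group answers ``positive'' with probability $(1+\delta(z))/2$. Its accuracy, averaged over the two signs, is
\[
A(\delta,a)=\tfrac12+\tfrac14\,(E_a\delta-E_{-a}\delta).
\]
A rule is \emph{anonymous} if it is unchanged by permutations of the members. For an odd function $f$, the \emph{additive rule} is $\delta=\sign\sum_i f(z_i)$, and we write $A(f,a)$ for its accuracy. WCS is the case $f(z)=z$. If $f$ is nondecreasing, then $A(f,a)$ is nondecreasing in each $a_i$.

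Our benchmark $A^*(a)$ is the highest accuracy of an anonymous rule at the profile $a$. Put $\ell_t(z)=e^{tz-t^2/2}$. By the Neyman--Pearson lemma,
\begin{equation}\label{e:bench}
A^*(a)=\tfrac12+\tfrac14E_0|L_a-L_{-a}|,\qquad
L_a=\frac1{n!}\sum_{\pi}\prod_i\ell_{a_{\pi(i)}}(z_i),
\end{equation}
where $\pi$ runs over permutations. We have $A^*(\lambda a)\ge A^*(a)$ for $\lambda\ge1$, because the group can divide the reports by $\lambda$ and add noise.

Differentiating \eqref{e:bench} at $c=0$ gives exactly the slope of WCS. Any improvement on WCS therefore appears away from the origin, so we compare whole psychometric functions.

For functions of one variable, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2$ of the standard normal law. We shall use
\begin{equation}\label{e:k}
k_t(z)=\frac{\ell_t(z)-\ell_{-t}(z)}2=e^{-t^2/2}\sinh(tz),\qquad \ip{k_t}{k_u}=\sinh(tu),
\end{equation}
and
\[
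D(a)=\Big\|\frac1{\sqrt n}\sum_i k_{a_i}\Big\|=\Big(\frac1n\sum_{i,j}\sinh(a_ia_j)\Big)^{1/2}.
\]

\section{Confidence-sharing models}\label{s:models}

\subsection{Known Profile}

\paragraph{Model}
The group knows the values $a_1,\dots,a_n$, but not whom they belong to, and decides optimally. Its accuracy is $A^*(a)$.

\paragraph{Motivation}
This is an upper bound for every way of sharing confidences among members who cannot be told apart. In particular, it bounds the Bayes rule for sensitivities drawn independently from a known distribution, under any prior on the stimulus.

\paragraph{Results}
Let $\tau=\sqrt{2\log n}$, roughly the highest confidence among $n$ guessers. Let $a^T$ denote $a$ with the entries larger than $T$ replaced by zero. Define
\begin{equation}\label{e:law}
R(a)=1-\Phi\big(-D(a^{\tau/2})\big)\prod_{i:\,a_i>\tau/2}\Phi(\tau-a_i).
\end{equation}

\begin{theorem}\label{t:law}
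For every $\lambda>1$ there is a sequence $\varepsilon_n\to0$ such that, for all $a\in[0,\infty)^n$,
\[
R(a/\lambda)-\varepsilon_n\le A^*(a)\le R(\lambda a)+\varepsilon_n .
\]
\end{theorem}

The formula says that an error takes two failures. The pooled evidence of the ordinary members has to point the wrong way, and every expert has to stay below the confidence $\tau$. The second factor has the form of the Truth Wins model of \citet{Migdal}, although nobody here can demonstrate the answer. For equally sensitive experts among guessers, \eqref{e:law} gives Ingster's boundary.

\subsection{Unknown Profile, large groups}

\paragraph{Model}
The rule may depend on $n$, but not on the profile. A sequence of rules $\delta_n$ is \emph{$\lambda$-competitive} if
\[
\limsup_{n\to\infty}\ \sup_{a\in[0,\infty)^n}\big[A^*(a)-A(\delta_n,\lambda a)\big]\le0 .
\]

\paragraph{Motivation}
A newly formed group has no record of its members' performance. A competitive rule guarantees that a stimulus $\lambda$ times stronger makes up for this, whoever the members are. WCS is not competitive for any $\lambda$. With one entry $2\tau$ and all others zero, $A^*\to1$ by Theorem~\ref{t:law}, while the accuracy of WCS at $\lambda a$ is $\Phi(2\lambda\tau/\sqrt n)\to1/2$.

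\paragraph{Results}
Put $v_{\lambda,t}=k_{\lambda t}/\|k_t\|$ for $t>0$, and $v_{\lambda,0}(z)=\lambda z$. This family is continuous in $L^2$. Let $\mathcal K_\lambda$ be the closed convex hull of $\{v_{\lambda,t}:t\ge0\}$, and let $\rho(\lambda)$ be its distance from the origin. Explicitly,
\begin{equation}\label{e:rho}
\rho(\lambda)^2=\inf\sum_{i,j}\mu_i\mu_j\,\frac{\sinh(\lambda^2t_it_j)}{\sqrt{\sinh(t_i^2)\sinh(t_j^2)}},
\end{equation}
over finite sets of points $t_i>0$ and probability vectors $\mu$.

\begin{theorem}\label{t:main}
The equation $\rho(\lambda)=1$ has a unique solution $\lambda_*$, and $1.1<\lambda_*<\sqrt5/2<1.12$. Let $f_*$ be the point of $\mathcal K_{\lambda_*}$ nearest to the origin.
\begin{enumerate}
\item[(a)] For every $\lambda>\lambda_*$ there is an odd increasing function $f$, independent of $n$, whose additive rule is $\lambda$-competitive. For $\lambda=1.12$ one can take
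\[
f_0(z)=z\,\big(1+0.146\,e^{2z^2/9}\big).
\]
\item[(b)] For $\lambda<\lambda_*$, no sequence of rules is $\lambda$-competitive.
\item[(c)] Some sequence of rules is $\lambda$-competitive for all $\lambda>\lambda_*$. At zero stimulus, every such sequence agrees with the additive rule of $f_*$ with probability tending to one.
\end{enumerate}
\end{theorem}

\subsection{Unknown Profile, easy trials}

\paragraph{Model}
The size of the group is fixed and the stimulus is strong. We require $A(\delta,\lambda a)\ge A^*(a)$ with no additive error.

\paragraph{Motivation}
Theorem~\ref{t:main} does not distinguish between two very small error rates. When mistakes are costly, that difference matters.

\paragraph{Results}
The price of not knowing the profile is again bounded, but it is a different number.

\begin{theorem}\label{t:easy}
For every $n\ge2$ there is a rule $\delta$ with the following property. For each $\lambda>\sqrt{3/2}$ there is $C=C(n,\lambda)$ such that
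\begin{equation}\label{e:easy}
A(\delta,\lambda a)\ge A^*(a)\quad\text{whenever } |a|\ge C.
\end{equation}
Conversely, if any rule satisfies \eqref{e:easy} for some $\lambda>0$ and $C$, then $\lambda^2\ge9/(6+4\sqrt{2/n})$. This bound tends to $3/2$ as $n\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{a:easy}.

\section{Aggregation of confidences in large groups}\label{s:large}

A statement that is uniform in $a$ can be checked along an arbitrary sequence of profiles with $n\to\infty$, and we may pass to subsequences. We suppress the index $n$ of the profile.

\subsection{Two kinds of profiles}

The visibility of a member of strength $t$ in a crowd is measured by the nondecreasing function
\[
w(t)=\begin{cases}
e^{t^2/2}/\sqrt n, & 0\le t\le\tau/2,\\
e^{-(\tau-t)^2/2}, & \tau/2\le t\le\tau,\\
1, & t\ge\tau.
\end{cases}
\]
Put
\[
\eta_T(a)=\sum_{i:\,a_i>T}w(a_i),\qquad m(a)=\frac1{\sqrt n}\sum_i\min(a_i,1).
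\]
A sequence of profiles is \emph{tame} if $m(a)$ is bounded and $\lim_{T\to\infty}\limsup_n\eta_T(a)=0$. It is \emph{decisive} if $m(a)\to\infty$, or if $\liminf_n\eta_{T_n}(a)>0$ for some $T_n\to\infty$. A sequence that is not tame has a decisive subsequence. A decisive sequence has no tame subsequence.

The next three lemmas are proved in Appendix~\ref{a:approx}. Write $W_n(h)=n^{-1/2}\sum_jh(z_j)$.

\begin{lemma}\label{l:bounded}
Suppose $\max_ia_i=O(1)$ and $\sum_ia_i=O(\sqrt n)$. Then $E_0L_{\pm a}^2$ is bounded, and the functions $h_n^\pm=n^{-1/2}\sum_i(\ell_{\pm a_i}-1)$ are relatively compact in $L^2$. Along any subsequence on which $h_n^\pm\to h^\pm$,
\begin{equation}\label{e:lan}
L_{\pm a}-\exp\big(W_n(h^\pm)-\tfrac12\|h^\pm\|^2\big)\to0\quad\text{in $P_0$-probability}.
\end{equation}
Moreover, for every fixed odd nonzero $f\in L^2$,
\[
A^*(a)=\Phi(D(a))+o(1),\qquad
A(f,a)=\Phi\Big(\frac{\sum_i\ip f{k_{a_i}}}{\sqrt n\,\|f\|}\Big)+o(1).
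\]
\end{lemma}

\begin{lemma}\label{l:tame}
Along a tame sequence, for both $F=A^*$ and $F=R$,
\[
\lim_{T\to\infty}\limsup_n\big|F(a)-\Phi(D(a^T))\big|=0 .
\]
\end{lemma}

For $0<\gamma<1/2$ let $g_\gamma(z)=ze^{\gamma z^2/2}$. Gaussian integration gives
\begin{equation}\label{e:g}
\|g_\gamma\|^2=(1-2\gamma)^{-3/2},\qquad
\ip{g_\gamma}{k_t}=\frac{t}{(1-\gamma)^{3/2}}\exp\frac{\gamma t^2}{2(1-\gamma)}.
\end{equation}
Call $f$ \emph{$\lambda$-responsive} if $f=f_1+\epsilon g_\gamma$, where $f_1\in L^2$ is odd and nondecreasing, $\epsilon>0$, and $1/(1+\lambda^2)<\gamma<1/2$.

\begin{lemma}\label{l:decisive}
Let $\lambda>1$. Along a decisive sequence, $A(f,\lambda a)\to1$ for every $\lambda$-responsive $f$. Also $A^*(\lambda a)\to1$ and $R(\lambda a)\to1$.
\end{lemma}

\subsection{The benchmark}

\begin{proof}[Proof of Theorem~\ref{t:law}]
We must show that $A^*(a)\le R(\lambda a)+o(1)$ and $R(a)\le A^*(\lambda a)+o(1)$. Along a decisive sequence, both right-hand sides tend to one.

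Along a tame sequence, Lemma~\ref{l:tame} gives $R(a)=A^*(a)+o(1)\le A^*(\lambda a)+o(1)$. For fixed $T$ and large $n$ we have $\lambda T\le\tau/2$. Since $D$ is increasing in each entry, $R(\lambda a)\ge\Phi(D(a^T))$. Letting $n\to\infty$ and then $T\to\infty$ gives the other inequality.
\end{proof}

\subsection{The constant and the optimal rule}

For $\kappa\ge1$ and $x\ge0$ we have $\sinh(\kappa x)\ge\kappa\sinh x$. By \eqref{e:rho}, $\rho(\kappa\lambda)\ge\kappa\rho(\lambda)$. Hence $\rho=1$ has at most one solution. Put $\lambda_*=\inf\{\lambda:\rho(\lambda)\ge1\}$. Appendix~\ref{a:numbers} shows that
\begin{equation}\label{e:numbers}
\rho(1.1)<1<\rho(\sqrt5/2),
\end{equation}
so $1.1\le\lambda_*\le\sqrt5/2$. As an infimum of continuous functions, $\rho$ is upper semicontinuous, and so $\rho(\lambda_*)\ge1$.

The nearest point $f_*$ is a limit of odd nondecreasing functions, and we take a version with these properties. Being a nearest point, it satisfies
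\begin{equation}\label{e:nearest}
\ip{f_*}{v_{\lambda_*,t}}\ge\|f_*\|^2=\rho(\lambda_*)^2\qquad(t\ge0).
\end{equation}
Let $g=g_{0.49}$. Suppose that $\rho(\lambda_*)>1$, and choose $\epsilon>0$ so that $f=f_*+\epsilon g$ has $\|f\|<\rho(\lambda_*)^2$. By \eqref{e:g}, $\ip f{v_{\lambda,t}}\to\infty$ as $t\to\infty$, uniformly for $\lambda\ge1.05$. For bounded $t$ we use \eqref{e:nearest} and continuity. We find a $\lambda<\lambda_*$ with $\ip f{v_{\lambda,t}}\ge\|f\|$ for all $t$. Then $\rho(\lambda)\ge1$ by the Cauchy--Schwarz inequality, a contradiction. Thus $\rho(\lambda_*)=\|f_*\|=1$, and the bounds on $\lambda_*$ are strict.

\begin{lemma}\label{l:criterion}
Let $f$ be $\lambda$-responsive and $r\ge1$. Suppose that
\begin{equation}\label{e:criterion}
\ip f{k_{\lambda t}}\ge r\,\|f\|\,\|k_t\|\qquad\text{for all }t\ge0 .
\end{equation}
Then $A(f,\lambda a)\ge\Phi\big(r\,\Phi^{-1}(A^*(a))\big)-o(1)$, uniformly in $a$. In particular, the additive rule of $f$ is $\lambda$-competitive.
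\end{lemma}

\begin{proof}
Decisive sequences are covered by Lemma~\ref{l:decisive}. Along a tame sequence, Lemma~\ref{l:bounded} applies to $\lambda a^T$ for each fixed $T$. By monotonicity, \eqref{e:criterion} and the triangle inequality,
\[
A(f,\lambda a)\ge A(f,\lambda a^T)\ge\Phi\Big(\frac r{\sqrt n}\sum_{a_i\le T}\|k_{a_i}\|\Big)-o(1)\ge\Phi\big(rD(a^T)\big)-o(1).
\]
Now apply Lemma~\ref{l:tame} and the uniform continuity of $x\mapsto\Phi(r\Phi^{-1}(x))$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Let $\kappa=\lambda/\lambda_*>1$. By \eqref{e:k}, every $v\in\mathcal K_{\lambda_*}$ satisfies $\ip v{k_{\kappa u}}\ge\kappa\ip v{k_u}$ for $u\ge0$. So \eqref{e:nearest} gives $\ip{f_*}{k_{\lambda t}}\ge\kappa\|k_t\|$. For small $\epsilon>0$, the function $f_*+\epsilon g$ has norm less than $\kappa$. It is $\lambda$-responsive and satisfies \eqref{e:criterion}. Appendix~\ref{a:numbers} checks the same conditions for $f_0$ and $\lambda=1.12$, with some $r>1$.
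\end{proof}

\subsection{No rule does better}

\begin{proof}[Proof of Theorem~\ref{t:main}(b) and (c)]
Let $\delta_n$ be $\lambda$-competitive. We claim that
\begin{equation}\label{e:corr}
\liminf_nE_0[\delta_nW_n(v)]\ge\sqrt{2/\pi}\qquad\text{for all }v\in\mathcal K_\lambda .
\end{equation}
Averaging $\delta_n$ over permutations preserves competitiveness and does not change the left-hand side. We may therefore assume that $\delta_n$ is anonymous.

Fix $t>0$ and put $h^\pm=\ell_{\pm\lambda t}-1$. Take a subsequence that attains the lower limit for $v=v_{\lambda,t}$ and along which $(\delta_n,W_n(h^+),W_n(h^-))$ converges in law under $P_0$. Call the limit $(\delta,W^+,W^-)$. The pair $(W^+,W^-)$ is Gaussian.

For $x>0$, consider the profile with $\lfloor x\sqrt n\rfloor$ entries equal to $t$ and all others zero. Apply Lemma~\ref{l:bounded} to this profile and to $\lambda$ times it. Competitiveness gives
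\[
\tfrac14E\Big[\delta\Big(e^{xW^+-x^2\|h^+\|^2/2}-e^{xW^--x^2\|h^-\|^2/2}\Big)\Big]\ge\Phi(x\|k_t\|)-\tfrac12 .
\]
Divide by $x$ and let $x\downarrow0$. We obtain $E[\delta\,(W^+-W^-)/2]\ge\sqrt{2/\pi}\,\|k_t\|$. By uniform integrability, this is \eqref{e:corr} for $v_{\lambda,t}$. The claim extends to $\mathcal K_\lambda$ by linearity and the bound $|E_0[\delta_nW_n(v)]|\le\|v\|$, valid for odd $v$.

On the other hand, $E_0[\delta_nW_n(v)]\le E_0|W_n(v)|\to\sqrt{2/\pi}\,\|v\|$. Hence $\rho(\lambda)\ge1$, which proves (b).

If $\delta_n$ is competitive for every $\lambda>\lambda_*$, then by continuity \eqref{e:corr} holds on $\mathcal K_{\lambda_*}$. Since $\|f_*\|=1$,
\[
E_0\big[\,|W_n(f_*)|\,\big(1-\delta_n\sign W_n(f_*)\big)\big]\to0 .
\]
The variable $W_n(f_*)$ is asymptotically standard normal, so $\delta_n\sign W_n(f_*)\to1$ in probability. This is the agreement asserted in (c).

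For existence, take $\lambda_j\downarrow\lambda_*$ and the functions $f_j$ given by (a). Their accuracies increase with the stimulus. Using $f_{j(n)}$ in a group of size $n$, with $j(n)\to\infty$ slowly enough, gives the required sequence.
\end{proof}

\section{Discussion and comparison of the models}\label{s:discussion}

To return to slopes, fix an accuracy $q\in(1/2,1)$. If a model first reaches it at stimulus $c_q$, define its \emph{effective slope} as $\Phi^{-1}(q)/(\sqrt{2\pi}\,c_q)$. For a cumulative Gaussian curve this is the usual slope. Write $s_{opt}$ for the effective slope of the benchmark and $s_{f_0}$ for that of the additive rule of $f_0$. The best member has slope $s_{best}=\max_is_i$, and DSS has slope $s_{DSS}=(\sum_is_i^2)^{1/2}$.

\begin{corollary}
For all sufficiently large $n$, depending only on $q$, every nonzero list of slopes satisfies $s_{opt}/1.12\le s_{f_0}\le s_{opt}$. As $n\to\infty$, the worst cases over all such lists are
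\[
\inf\frac{s_{opt}}{s_{best}}\sim\frac{\Phi^{-1}(q)}{\sqrt{2\log n}},\qquad
\inf\frac{s_{opt}}{s_{DSS}}\asymp n^{-1/4},
\]
where $\asymp$ means equality up to factors depending on $q$.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{l:criterion} with $r>1$.

Fix $\kappa>1$. By Theorem~\ref{t:law}, $A^*\to1$ if some entry is at least $\kappa\tau$. Likewise $A^*\to1/2$ if the only nonzero entry is $\tau/\kappa$. This gives the ratio to the best member.

At the profile where $A^*(a)=q$, the ratio to DSS is $\Phi^{-1}(q)/|a|$. For any sequence of such profiles, $b=a/2$ is tame by Lemma~\ref{l:decisive}. Fix $T\ge1$ with $\limsup\eta_T(b)<1$. Eventually no entry of $b$ reaches $\tau$. For large $n$ and $t\le\tau$ we have $t^2\le\sqrt n\,w(t)$, so
\[
|b|^2\le\sqrt n\,\big(T^2m(b)+\eta_T(b)\big)=O(\sqrt n).
\]
Conversely, $\lfloor x\sqrt n\rfloor$ entries equal to $1$, with the rest zero, give limiting accuracy $\Phi(x\sqrt{\sinh1})$. This is less than $q$ for small $x>0$.
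\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Model & Needs the profile & Ratio to best member & Ratio to DSS\\ \hline\hline
WCS & no & $n^{-1/2}$ & $n^{-1/2}$\\ \hline
Sum of $f_0(z_i)$ & no & $\asymp(\log n)^{-1/2}$ & $\asymp n^{-1/4}$\\ \hline
Benchmark & yes & $\asymp(\log n)^{-1/2}$ & $\asymp n^{-1/4}$\\ \hline
\end{tabular}
\caption{Worst-case ratios of effective slopes at a fixed accuracy.}
\label{tab}
\end{table}

Table~\ref{tab} shows that most of the damage done to WCS by unequal members comes from the linear scale. It is not inherent in sharing confidences. The correction leaves ordinary confidences nearly proportional and amplifies extreme ones: $f_0(z)/z$ is about $1.2$, $1.4$, $2.1$ and $6.1$ at $z=1,2,3,4$.

An additive rule also suits a hierarchy. Each subgroup passes on the unnormalized sum of the scores it receives. The final decision is then the same for every order of meetings, and nobody needs to know the size of the group.

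\section{Conclusion}\label{s:conclusion}

For a large group that shares confidences, knowing the composition of the group and the difficulty of the trial is worth a factor $\lambda_*$ in the stimulus, in the worst case. This factor is between $1.10$ and $1.12$. The rest of the benchmark's advantage over WCS can be obtained by changing the confidence scale.

The analysis assumes independent Gaussian noise, no bias and calibrated $z$-scores. Theorems~\ref{t:law} and~\ref{t:main} give no rate of convergence, so they make no numerical prediction for small groups. The constant $\lambda_*$ is characterized by \eqref{e:rho}, but we have no closed form for it. Our lower bounds refer to a benchmark that also knows $|c|$; against a less informed benchmark the price could be smaller. Finally, Theorems~\ref{t:main} and~\ref{t:easy} use different rules, and we have not determined the price for a rule that must serve all sizes and all error rates at once.

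\appendix

\section{Approximations for large groups}\label{a:approx}

We use the following bounds, with an absolute constant $c_0>0$:
\[
c_0e^{-x^2/2}/(1+x)\le\Phi(-x)\le e^{-x^2/2}\qquad(x\ge0).
\]
The identity $t^2/2-\tau^2/4+(\tau-t)^2/2=(t-\tau/2)^2$ gives
\begin{equation}\label{e:w1}
\Phi(t-\tau)\le w(t)\le e^{t^2/2}/\sqrt n\qquad(t\ge0).
\end{equation}
On $[0,\tau]$ we have $(\log w)'(u)=\min(u,\tau-u)$. Integration gives
\begin{equation}\label{e:w2}
w(\kappa t)\ge w(t)\,e^{(\kappa-1)^2t^2/2}\qquad(1<\kappa\le2,\ \kappa t\le\tau).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:bounded}]
The functions $(\ell_{\pm t}-1)/t$ extend continuously in $L^2$ to $t=0$. So the $h_n^\pm$ lie in a fixed multiple of the closed convex hull of a compact set, which is compact.

Put $\widetilde L=\prod_j(1+h_n^+(z_j)/\sqrt n)$ and $\beta_i=n^{-1}\sum_j(e^{a_ia_j}-1)$. Then $\max_i\beta_i\to0$, and $B:=\sum_i\beta_i=\|h_n^+\|^2$ is bounded. Since $\ip{\ell_t}{\ell_u}=e^{tu}$,
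\[
E_0\widetilde L^2=(1+B/n)^n,\qquad E_0L_a\widetilde L=\prod_i(1+\beta_i),\qquad E_0L_a^2=E_\pi\prod_ie^{a_ia_{\pi(i)}},
\]
where $\pi$ is a uniform permutation. The coordinates of a uniformly permuted vector are negatively associated. In particular, the expected product of nonnegative nondecreasing functions of distinct coordinates is at most the product of their expectations \citep{JoagDev}. Thus $E_0L_a^2\le\prod_i(1+\beta_i)$, and
\[
E_0(L_a-\widetilde L)^2\le e^B-\prod_i(1+\beta_i)\to0 .
\]

If $h_n^+\to h^+$ in $L^2$, then in $P_0$-probability
\[
\max_j\frac{|h_n^+(z_j)|}{\sqrt n}\to0,\qquad \frac1n\sum_jh_n^+(z_j)^2\to\|h^+\|^2,\qquad W_n(h_n^+-h^+)\to0 .
\]
Expanding $\log\widetilde L$ gives \eqref{e:lan}. The other sign is treated in the same way.

By the central limit theorem and uniform integrability, both accuracies converge to their values in the problem of distinguishing two Gaussian shifts $h^+$ and $h^-$. There the best accuracy is $\Phi(\|h^+-h^-\|/2)$. For odd $f$ we have $\ip f{h^-}=-\ip f{h^+}$, and the accuracy of the additive rule tends to $\Phi(\ip f{h^+}/\|f\|)$. Since $(h_n^+-h_n^-)/2=n^{-1/2}\sum_ik_{a_i}$, these are the stated formulas.
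\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tame}]
Take $T\ge1$ and $n$ so large that $T\le\tau/2$. Since $\|k_t\|\le e^{t^2/2}$, the triangle inequality gives $|D(a^{\tau/2})-D(a^T)|\le\eta_T(a)$. By \eqref{e:w1}, the product in \eqref{e:law} is at least $1-\eta_T(a)$. This proves the claim for $R$.

By \eqref{e:bench}, $|A^*(a)-A^*(b)|\le\frac12E_0|L_a-L_b|$. This total variation distance is at most $|a-b|$. Let $m(a)\le M$ and fix $0<\epsilon<1/4$. For large $n$, at least half of the entries are at most $2M/\sqrt n$. Set $N=\lceil\epsilon n\rceil$ of them to zero, in both $a$ and $a^T$. Each of the two accuracies changes by at most $2M\sqrt{N/n}$.

Now remove the entries larger than $T$ one at a time. To bound the effect of removing an entry $t$, average its position over its own place and the $N$ zero places. Averaging further over all permutations can only decrease total variation. The effect is therefore at most
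\[
\frac12E_0\Big|\frac1{N+1}\sum_{j=0}^N\ell_t(z_j)-1\Big|
\le\Phi(t-\tau)+\Big(\frac{e^{t^2}\Phi(\tau-2t)}N\Big)^{1/2}.
\]
Here we split $\ell_t$ at $z=\tau$, and used the mean of the upper part and the variance of the lower part.

For $t\le\tau$, the Gaussian tail bound gives $e^{t^2}\Phi(\tau-2t)\le n\,w(t)^2$. With \eqref{e:w1}, the effect is at most $2w(t)/\sqrt\epsilon$. For $t>\tau$ this bound is trivial. Hence
\[
\limsup_n|A^*(a)-A^*(a^T)|\le4M\sqrt\epsilon+\frac2{\sqrt\epsilon}\limsup_n\eta_T(a).
\]
Apply Lemma~\ref{l:bounded} to $a^T$. Then let $T\to\infty$, and finally $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:decisive}]
\emph{The additive rule, when $m(a)\to\infty$.}
For any fixed $M$ we can decrease $\lambda a$ to a profile with entries at most $1$ and sum $M\sqrt n$. For $t\le1$, \eqref{e:k} gives $\ip f{k_t}\ge e^{-1/2}t\ip fz$, and $\ip fz>0$. Apply Lemma~\ref{l:bounded} and let $M\to\infty$.

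\emph{The additive rule, when $\liminf\eta_{T_n}(a)>0$.}
Write
\[
\sum_if(\lambda a_i+\xi_i)=\sum_if(\xi_i)+\sum_i\Delta_i,\qquad \Delta_i=f(\lambda a_i+\xi_i)-f(\xi_i)\ge0 .
\]
The first sum is $O(\sqrt n)$ in probability. It suffices to show that $\sum_i\Delta_i/\sqrt n\to\infty$ in probability. Note that $\Delta_i\ge\epsilon[g_\gamma(\lambda a_i+\xi_i)-g_\gamma(\xi_i)]$.

Define $\lambda_0\in(1,\lambda)$ by $\gamma=1/(1+\lambda_0^2)$, and choose $\kappa\in(1,2]$ with $\kappa\lambda_0<\lambda$. If some $a_i>\tau/\kappa$, that one term suffices, because $\gamma(\lambda/\kappa)^2>1/2$ and $\sqrt n=e^{\tau^2/4}$. We may therefore assume that $\kappa a_i\le\tau$ for all $i$.

We claim that for each $u\in(0,\tau]$ there is $v\in[0,u]$ with
\begin{equation}\label{e:uv}
\min\Big(1,\frac{e^{\gamma(\lambda_0u+v)^2/2}}{\sqrt n}\Big)\,e^{-v^2/2}\ge w(u).
\end{equation}
Put $y=\tau/\sqrt{2\gamma}$ and $u_1=\gamma\lambda_0y$, so that $\tau/2\le u_1\le\tau$. If $u\le u_1$, take $v=u/\lambda_0$. Then $\lambda_0u+v\le y$, and the left-hand side equals $e^{u^2/2}/\sqrt n$, so \eqref{e:w1} applies. At $u=u_1$ this inequality says that $y-\lambda_0u_1\le\tau-u_1$. If $u>u_1$, take $v=\max(y-\lambda_0u,0)$. Since $\lambda_0>1$, we have $v\le\tau-u\le u$, and the left-hand side equals $e^{-v^2/2}\ge w(u)$. This proves \eqref{e:uv}.

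For $a_i>T_n$ and large $n$, we have $\Delta_i\ge\frac\epsilon2g_\gamma(\lambda a_i+\xi_i)$ on the event $\xi_i\ge0$. Use \eqref{e:uv} with $u=\kappa a_i$ on the event $\xi_i\ge v$, and then \eqref{e:w2}. For a constant $c_1>0$,
\[
E\min(1,\Delta_i/\sqrt n)\ge c_1\frac{w(\kappa a_i)}{1+2a_i}\ge c_1\,w(a_i)\,\frac{e^{(\kappa-1)^2a_i^2/2}}{1+2a_i}.
\]
The sum of these expectations tends to infinity. The variables are independent and lie in $[0,1]$, so the variance of their sum is at most its mean. Chebyshev's inequality completes this case.

\emph{The benchmark.}
A $\lambda$-responsive function exists for every $\lambda>1$, and its additive rule is anonymous. Hence $A^*(\lambda a)\to1$.

\emph{The formula $R$.}
Put $b=\lambda a$ and suppose that $R(b)$ stays away from $1$ along a subsequence. We show that $a$ is tame there, which is a contradiction. Below, $C$ denotes constants independent of $n$ and $j$. By \eqref{e:law},
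\[
D(b^{\tau/2})\le C,\qquad\sum_{b_i>\tau/2}\Phi(b_i-\tau)\le C,\qquad\max_ib_i\le\tau+C .
\]
Since $\sinh x\ge x$, the entries up to $\tau/2$ have sum at most $C\sqrt n$. There are at most $C/\Phi(-\tau/2)=o(\sqrt n)$ other entries. So $m(a)$ is bounded.

For $j\ge1$, let $N_j$ be the number of entries of $b$ in $[j,j+1)$. At most $C\sqrt{n/\sinh(j^2)}$ of them are $\le\tau/2$. For any of the others, $\tau<2(j+1)$ and $\Phi(b_i-\tau)\ge w(j)/(Cj)$. Thus $N_jw(j)\le Cj$.

Fix $1<\kappa<\min(\lambda,2)$. For large $j$ and $n$, each entry counted by $N_j$ has $\kappa a_i\le\min(j,\tau)$. By \eqref{e:w2}, for large $T$,
\[
\limsup_n\eta_T(a)\le\sum_{j\ge T-1}Cj\,e^{-(\kappa-1)^2j^2/(2\lambda^2)}.
\]
The right-hand side tends to zero as $T\to\infty$.
\end{proof}

\section{Numerical bounds}\label{a:numbers}

\paragraph{Lower bound}
Take $\lambda=1.1$ and $t=\sqrt5$. Then $\|v_{\lambda,0}\|^2=1.21$, and
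\[
\|v_{\lambda,t}\|^2=\frac{\sinh6.05}{\sinh5}<2.86,\qquad
\ip{v_{\lambda,0}}{v_{\lambda,t}}=\frac{1.21\sqrt5}{\sqrt{\sinh5}}<0.315 .
\]
So $\|\frac34v_{\lambda,0}+\frac14v_{\lambda,t}\|^2<0.98$, and $\rho(1.1)<1$.

\paragraph{Upper bound}
We first show that
\begin{equation}\label{e:elementary}
(0.74+0.26\,e^{y/2})^2\ge\frac{\sinh y}y\qquad(y>0).
\end{equation}
The difference of the two sides is $\sum_{j\ge1}c_jy^j/j!$, where
\[
c_j=0.0676+0.3848\cdot2^{-j}-\frac{\mathbf 1\{j\text{ even}\}}{j+1}.
\]
Only $c_2,c_4,\dots,c_{12}$ are negative. We absorb each of them into its two neighbors, using
\[
p_j\frac{y^{j-1}}{(j-1)!}+q_j\frac{y^{j+1}}{(j+1)!}\ge2\sqrt{\frac{j\,p_jq_j}{j+1}}\;\frac{y^j}{j!}
\]
with the following values:
\[
\begin{array}{c|cccccc}
j&2&4&6&8&10&12\\ \hline
\text{upper bound on }|c_j|&0.1696&0.1084&0.0693&0.0421&0.0230&0.0093\\
p_j&0.260&0.073&0.028&0.019&0.030&0.030\\
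q_j&0.042&0.051&0.051&0.030&0.030&0.030
\end{array}
\]
In each column $4jp_jq_j/(j+1)\ge c_j^2$. Also $p_2=c_1$, $q_j+p_{j+2}\le c_{j+1}$ for $j\le10$, and $q_{12}\le c_{13}$. This proves \eqref{e:elementary}.

Now $f_0=z+0.146\,g_{4/9}$. Put $\lambda_0=\sqrt5/2$ and $B=0.146\,(9/5)^{3/2}=0.35258\ldots$. By \eqref{e:g},
\[
\ip{f_0}{k_{\lambda_0t}}=\lambda_0t\,(1+Be^{t^2/2}),\qquad
\|f_0\|^2=1+2B+27\cdot0.146^2<2.281 .
\]
We have $B/(1+B)>0.26$ and $\lambda_0^2(1+B)^2>2.286$. Hence \eqref{e:elementary} with $y=t^2$ gives
\[
\ip{f_0}{k_{\lambda_0t}}\ge r\,\|f_0\|\,\|k_t\|,\qquad r=\sqrt{2.286/2.281}>1 .
\]
It follows that $\rho(\lambda_0)\ge r$, which completes \eqref{e:numbers}. The left-hand side only increases when $\lambda_0$ is replaced by $1.12$. Finally, $4/9>1/(1+1.12^2)$, so $f_0$ is $1.12$-responsive.

\section{Easy trials}\label{a:easy}

Let $d(a)=\frac12\min_\pi|a+\pi a|$, where $\pi a$ is the permuted profile. Since the entries are nonnegative, $d(a)\ge|a|/\sqrt2$. An anonymous rule must separate $a$ from every $-\pi a$. In the other direction, we can answer according to the nearest of the points $\pm\pi a$ and use a union bound. These two observations give
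\begin{equation}\label{e:exponent}
\Phi(-d(a))\le1-A^*(a)\le n!\,\Phi(-d(a)).
\end{equation}

\begin{lemma}\label{l:geometry}
For all $a,b\in[0,\infty)^n$, we have $d(a)+d(b)\le\sqrt{3/2}\;|a+b|$.
\end{lemma}

\begin{proof}
Since $d(a)\le|a|$, we may assume that $a,b\ne0$. Represent their decreasing rearrangements by step functions $x,y$ on $[0,1]$, normalized so that $\int x^2=\int y^2=1$. Put
\[
r=\int_0^1x(u)x(1-u)\,du,\qquad X=\int_{1/2}^1x,
\]
and define $r'$ and $Y$ from $y$ in the same way. Then $r,r'\in[0,1]$. By the rearrangement inequality, $d(a)^2=\frac{1+r}2|a|^2$ and $d(b)^2=\frac{1+r'}2|b|^2$.

On $[0,1/2]$ the functions $x(u)$ and $x(1-u)$ are oppositely ordered. Chebyshev's integral inequality gives $r\le4X\int_0^{1/2}x\le2\sqrt2\,X$, and likewise $r'\le2\sqrt2\,Y$. On $[0,1/2)$ we have $x\ge2X$ and $y\ge2Y$. Using rearrangement again,
\[
\frac{a\cdot b}{|a||b|}\ge\int_0^1x(u)y(1-u)\,du\ge4XY\ge\frac{rr'}2 .
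\]
Therefore
\begin{align*}
\tfrac32|a+b|^2-(d(a)+d(b))^2
&\ge\tfrac{2-r}2|a|^2+\tfrac{2-r'}2|b|^2+\Big(\tfrac32rr'-\sqrt{(1+r)(1+r')}\Big)|a||b|\\
&\ge\Big(\sqrt{(2-r)(2-r')}+\tfrac32rr'-\sqrt{(1+r)(1+r')}\Big)|a||b| .
\end{align*}
The first square root is at least $1$, and
\[
(2-r)(2-r')+3rr'-(1+r)(1+r')=3(1-r)(1-r')\ge0 .
\]
So the last bracket is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:easy}]
Put $\lambda_0=\sqrt{3/2}$. Let $U$ be the union, over all profiles $a$, of the open balls with center $\lambda_0a$ and radius $d(a)$. By Lemma~\ref{l:geometry}, $U$ and $-U$ are disjoint. Let $\delta=1$ on $U$, $\delta=-1$ on $-U$, and $\delta=0$ elsewhere. For $\lambda>\lambda_0$,
\[
1-A(\delta,\lambda a)\le P\big(|\xi|\ge(\lambda/\lambda_0)\,d(a)\big).
\]
For fixed $n$ and large $d(a)$, this is less than $\Phi(-d(a))$. With \eqref{e:exponent} we obtain \eqref{e:easy}.

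For the converse, let $a=(\sqrt2\,x,0,\dots,0)$ and $b=(2x/\sqrt n)(1,\dots,1)$. Then
\[
d(a)=x,\qquad d(b)=2x,\qquad|a+b|^2=x^2\big(6+4\sqrt{2/n}\big).
\]
Let $x\to\infty$. A rule satisfying \eqref{e:easy} distinguishes the means $\lambda a$ and $-\lambda b$ with error probabilities $e_1\le2\,n!\,\Phi(-x)$ and $e_2\le2\,n!\,\Phi(-2x)$. The Neyman--Pearson lemma gives
\[
\lambda|a+b|\ge\Phi^{-1}(1-e_1)+\Phi^{-1}(1-e_2)\ge3x-o(x).
\]
Dividing by $x$ proves the stated bound.
\end{proof}

\end{document}
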